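# On the Possibility of Disclosure Prevention Modulo Utility for Counting Queries, or The Case for Asking More than Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork and Naor showed that a useful statistical database cannot meet Dalenius' goal, because side information turns the statistics themselves into disclosures. We ask for the next best thing: *the release should teach nothing beyond what follows from the true population values of the statistics.* We study finite classes of counting queries on independently sampled records. The goal is achievable, with a database whose size does not grow with the number of queries or of possible records, exactly when approximate differential privacy is, namely when the Littlestone dimension is bounded. The simulation error is negligible if neither the side information nor the secret depends on who was sampled. Otherwise there is an additional factor $e^\varepsilon$. Our mechanism is differentially private. In general it is not computationally efficient.

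Differential privacy alone does not give this protection. For small $\alpha$, every mechanism that estimates $k$ marginals within $\alpha$ from $o(k/\alpha^2)$ records discloses, given suitable side information, a secret that the *exact* marginals would have kept. Differential privacy needs only about $\sqrt k$ records at fixed accuracy.

## 1 Introduction

Dalenius [12] asked that a statistical database teach nothing new about any individual. Dwork and Naor [15] proved that a useful database cannot comply, and observed that the victim need not even be in the database. Differential privacy [14] responds by limiting the extra risk of participating. It makes no promise to someone who does not participate.

The usual defense is that such a person is harmed only by facts about the population, and that teaching those facts is the purpose of the database. But a database is built to teach *particular* facts, and its release may teach others. Consider a survey that reports the frequencies of many genetic variants in a town. Suppose that the town consists of two communities, and that the exact frequencies would not indicate which two. Any sample slightly overrepresents one of them, and this pushes all the estimates in a coordinated direction. Someone who knows the true frequencies, and the profiles of the candidate communities, can read the answer from the survey's *errors*. He learns about the ancestry of residents who were never surveyed, and no scientific purpose was served by telling him.

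This suggests a repaired form of Dalenius' goal. We compare the adversary with a simulator who has the same side information and the true values of the requested statistics, but no access to the release. If the adversary does no better, we say that the mechanism is *secure modulo utility*. We determine when this is possible for finite classes of counting queries on independently sampled records.

- Suppose the queries have Littlestone dimension at most $d$ and dual Littlestone dimension at most $d^*$. Then $d^*\cdot\mathrm{poly}(d,\log d^*,1/\alpha,1/\varepsilon,\log(1/\nu))$ records suffice for error $\alpha$. The simulation error is $\nu$, with an additional factor $e^\varepsilon$ when the side information or the secret depends on the sample. Thus $\nu$ can be cryptographically small.
- The same mechanism can be simulated, up to $e^\varepsilon$ and $\nu$, from the output of *any* mechanism whose error is below a polynomially smaller threshold $\tau$. No release of that accuracy is safer, for any secret and any side information.
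- If the Littlestone dimension is large enough in terms of the number of records, then every accurate mechanism discloses an entire secret about which the simulator knows nothing.
- For $k$ marginals with small root-mean-square error $\alpha$, protection against side information about the population takes $\Theta(k/\alpha^2)$ records.

**Related Work.** Asking that an approximation reveal no more than the exact value goes back to the private approximations of Feigenbaum et al. [17]. Indyk and Woodruff [23] achieved this for a single quantity by turning a bounded unbiased estimate into a coin flip. Dughmi et al. [13] sample exactly from exponential weights whose scores are unknown means. Our mechanism uses the same principle. It must, however, serve an unbounded number of queries from one sample, while remaining differentially private.

Zero-knowledge privacy [18] and perfect generalization [11, 7] also use simulators. The former typically gives the simulator random records and the latter gives it the whole population, so neither hides features of the population. Inference of such features was demonstrated in [3]. Frameworks such as [24, 25] protect secrets that are named in advance, whereas we name what may be learned.

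That the Littlestone dimension governs differentially private query release follows from [2, 8, 6, 19]. Our simulator follows the familiar scheme of [21, 6], in which the exponential mechanism [29], truncated as in [10], drives an online learner. Its stability under small changes in all the answers is a form of metric privacy [9]. With bounds that depend on the numbers of queries and possible records, such stability is implicit in [21].

To remove that dependence we use ranks and a bound on the number of near-optimal candidates. These ideas appear in private learning, in [19, 26] and most closely in the work of Moran and Yan [30]. We prove the version we need from the good sets of Malliaris and Shelah [28], whose iterated majorities are studied in [27]. We claim no new sample bound for differential privacy itself.

### 1.1 Populations and Samples: The Setting

Let $X$ be a finite set of possible records and $Q$ a finite class of *counting queries* $q:X\to\{0,1\}$. A *population* is a distribution $D$ on $X$. Its *utility vector* is $Q(D)=(\mathbb E_{x\sim D}\,q(x))_{q\in Q}$. We write $K$ for the convex set of all utility vectors and $\|\cdot\|$ for the maximum norm. For a database $DB\in X^n$, the vector $Q(DB)\in K$ is that of its empirical distribution.

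A mechanism San maps a database to a random vector in $\mathbb R^Q$. It is $(\alpha,\beta)$*-accurate* if, for every $D$ and $DB\sim D^n$, we have $\|\mathrm{San}(DB)-Q(D)\|\le\alpha$ with probability at least $1-\beta$.

We write SD for statistical distance. Two distributions are $(\varepsilon,\delta)$*-close* if the probability of any event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism is $(\varepsilon,\delta)$*-differentially private* if its outputs are $(\varepsilon,\delta)$-close on any two databases that differ in one record.

Consider a complete binary tree whose internal nodes are labeled by records. A class of Boolean functions *shatters* the tree if each root-to-leaf path is followed by some function in the class, going left on value 0 and right on value 1. The *Littlestone dimension* is the greatest depth of a shattered tree. It is at least the VC dimension. The *dual* dimension is obtained by exchanging the roles of records and queries.

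## 2 Possibility of Disclosure Prevention Modulo Utility

### 2.1 Formalism and Tools

A *scenario* has three parts.

- A distribution on pairs $(\omega,D)$, where $\omega$ is an arbitrary state of the world and $D$ is a population. Given the pair, $DB\sim D^n$.
- An auxiliary information generator, which produces $z$ from $(\omega,D,DB)$.
- A breach decider, which sees $(\omega,D,DB,z)$ and a string, and decides whether that string *wins*.

No party is computationally bounded, and the mechanism's coins are its own. The scenario is *external* if neither the generator nor the decider looks at $DB$. External scenarios describe the risk to non-participants. They also allow arbitrary side information about every member of a finite population, provided that the choice of sample is secret.

**Definition 1.** *A mechanism* San *is* $(\varepsilon,\nu)$-secure modulo utility *if there is a randomized map* Sim *such that, for every scenario and every adversary $\mathcal A$,*

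$$\Pr[\mathcal A(z,\mathrm{San}(DB))\text{ wins}]\le e^{\varepsilon}\Pr[\mathcal A(z,\mathrm{Sim}(Q(D)))\text{ wins}]+\nu,$$

*and in external scenarios the inequality holds without the factor $e^\varepsilon$.*

The following statement summarizes our results. Its quantitative forms are Theorems 8 and 10. The equivalence of its last two conditions was known, as noted above.

**Theorem 1. [Dichotomy.]** *For any family $\mathfrak Q$ of finite classes of counting queries, the following are equivalent.*

1. *For all $\alpha,\varepsilon,\nu\in(0,1/2)$ there is an $n$ such that every $Q\in\mathfrak Q$ has an $(\alpha,\nu)$-accurate mechanism on $n$ records that is $(\varepsilon,\nu)$-secure modulo utility.*
2. *For all $\alpha,\varepsilon\in(0,1/2)$ there is an $n$ such that every $Q\in\mathfrak Q$ has an $(\alpha,1/4)$-accurate mechanism on $n$ records that is $(\varepsilon,1/(10n))$-differentially private.*
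3. *The Littlestone dimension is bounded on $\mathfrak Q$.*

We use three known facts. In them $C\ge1$ is an absolute constant.

**Fact A [32].** *If $Q$ has VC dimension at most $d$ and $m\ge C(d+\ln(1/\delta))/\tau^2$, then a sample $S$ of $m$ independent draws from $D$ satisfies $\|Q(S)-Q(D)\|\le\tau$ with probability at least $1-\delta$.* The same holds for sampling without replacement from a database, by Hoeffding's comparison for convex functions [22].

**Fact B [31, 1].** *Suppose $Q$ has dual Littlestone dimension at most $d^*$. For each $T$ there is a randomized rule that chooses $x_t\in X$ after seeing $g_1,\dots,g_{t-1}\in Q\cup(-Q)$, such that $\mathbb E\sum_{t\le T}(g_t(x)-g_t(x_t))\le C\sqrt{d^*T}$ for every sequence $g_1,\dots,g_T$ and every $x\in X$.* Here [31] bounds the regret by twice the sequential Rademacher complexity, and [1] bounds that complexity.

**Fact C.** *A class of Littlestone dimension $d$ contains $\lfloor\log_2d\rfloor$ thresholds, that is, records $x_i$ and queries $q_j$ with $q_j(x_i)=1$ exactly when $i\le j$* (Shelah; see [2]). *The dual Littlestone dimension is bounded by a function of $d$* [5].

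**Approach to Proving Theorem 1.** We design the simulator first. It receives $w=Q(D)$ and produces a deliberately blurred version of $w$. The curator must imitate it without knowing $w$. Running it on $Q(DB)$ is not enough, since the result depends on the distribution of the sampling error, as in the parable.

We therefore arrange that, near any point of $K$, the simulator's output probabilities are analytic functions of $w$ up to negligible error. The curator uses one batch of records to locate a point near $w$. She uses further batches to estimate, *without bias*, the terms of the Taylor series about that point. Averaged over the sample, her output probabilities then depend on $w$ alone, again up to negligible error.

**Parameters.** Let $d,d^*\ge1$ be integers bounding the Littlestone dimension of $Q$ and its dual. Fix $\alpha,\varepsilon,\nu\in(0,1/2)$ and set

$$\delta=\frac{\nu}{20},\qquad\gamma=\frac{\alpha}{4(d+1)},\qquad\xi=\frac{\gamma}{9d},\qquad N=2(d+1)\xi^{-d},\qquad T=\Big\lceil\frac{16C^2d^*}{\alpha^2}\Big\rceil,$$

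$$\lambda=\frac8\gamma\ln\frac{NT}{\delta},\qquad p=\Big\lceil\log_2\frac1\delta\Big\rceil,\qquad r=\frac1{2\lambda\sqrt{Tp}},\qquad R=\frac{200}\varepsilon,\qquad\tau=\frac r{3R}.$$

Note that $p\ge4$, $\xi\le1/(d+3)$ and $3\tau\le\gamma/16$.

### 2.2 Strategy when the utility vector is known

The simulator repeatedly finds a query on which its current guess is poor. There may be arbitrarily many nearly worst queries. We enlarge the class so that any large set of them is beaten by a single candidate.

Call a set $A$ of at least two Boolean functions on $X$ a *cluster* if, at every record, at most a $\xi$ fraction of $A$ takes the minority value. Two members differ somewhere, so $|A|\ge1/\xi$. Let $Q_0=Q$, and let $Q_{j+1}$ be the set of pointwise majorities of clusters contained in $Q_j$.

**Claim 2.** *The set $Q_{d+1}$ is empty. For every $j$, each subset of $Q_j$ with more than $\xi^{-d}$ members contains a cluster.*

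*Proof.* Let $h\in Q_{j+1}$ be the majority of a cluster $A$, and let $B$ be a set of at most $d+1$ records. At least $(1-(d+1)\xi)|A|\ge2\xi|A|\ge2$ members of $A$ agree with $h$ on $B$.

We show by induction on $j$ that if $h\in Q_j$ and $|B|\le d+1-j$, then the queries agreeing with $h$ on $B$ shatter a tree of depth $j$. For $j=0$, the function $h$ is itself such a query. For $h\in Q_{j+1}$, take two distinct members of $Q_j$ that agree with $h$ on $B$, and a record $x$ at which they differ. Apply the hypothesis to each of them with $B\cup\{x\}$, and join the two trees under $x$. The case $j=d+1$, $B=\emptyset$ shows that $Q_{d+1}$ is empty.

By the first paragraph and induction, each member of $Q_j$ agrees with some query on any given $d+1$ records. So a tree of depth $d+1$ shattered by $Q_j$ would be shattered by $Q$. Hence $Q_j$ has Littlestone dimension at most $d$.

Finally, we show that a set $A$ of dimension at most $i$ and size above $\xi^{-i}$ contains a cluster. For $i=0$ there is no such set. For $i>0$, if $A$ is not a cluster then some record splits it into two parts, each larger than $\xi|A|$. One part has dimension at most $i-1$, and induction applies to it. □

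For each $j$ and $h\in Q_j$, fix a convex combination $f_{j,h}=\sum_q\pi_{j,h}(q)\,q$ as follows. At level 0 take $h$ itself. At level $j+1$ take the average of the $f_{j,h'}$ over one cluster with majority $h$. By induction, $|f_{j,h}(x)-h(x)|\le j\xi$ for all $x$.

A *test* is a triple $\sigma=(j,h,b)$ with $0\le j\le d$, $h\in Q_j$ and $b=\pm1$. Its *level* is $j$. For $v\in\mathbb C^Q$ put

$$v(\sigma)=b\sum_q\pi_{j,h}(q)\,v_q .$$

This is linear in $v$, and $|v(\sigma)|\le\|v\|$.

**Claim 3.** *Let $w,a\in K$, and give each test the score $(w-a)(\sigma)+\gamma\cdot\mathrm{level}(\sigma)$. At most $N$ tests score within $\gamma/2$ of the maximum.*

*Proof.* Otherwise more than $\xi^{-d}$ of these tests share a level $j$ and a sign $b$. By Claim 2 their functions contain a cluster $A$, with majority $h^*\in Q_{j+1}$ and $j+1\le d$. At every record, $f_{j+1,h^*}$ differs from the average of $f_{j,h}$ over $h\in A$ by at most $(j+1)\xi+\xi+j\xi\le2d\xi$.

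Both $w$ and $a$ come from populations. So the value of $w-a$ on the test $(j+1,h^*,b)$ is within $4d\xi<\gamma/2$ of its average value on the tests $(j,h,b)$, $h\in A$. The new test gains $\gamma$ from its level. Its score therefore exceeds the maximum, a contradiction. □

Fact B yields a deterministic rule that chooses $a_t\in K$ from tests $\sigma_1,\dots,\sigma_{t-1}$, such that for every sequence of tests and every $w\in K$,

$$\sum_{t\le T}(w-a_t)(\sigma_t)\le C\sqrt{d^*T}\le\alpha T/4.\tag{1}$$

To obtain it, replace each test $(j,h,b)$ independently by $bq$ with $q\sim\pi_{j,h}$. Feed these to the rule of Fact B, and let $a_t$ be the utility vector of the distribution of $x_t$. The $t$-th signed query is independent of $x_t$, so taking expectations gives (1).

On input $w\in K$, the simulator does the following for $t=1,\dots,T$.

- Compute $a_t$ and the scores $s_w(\sigma)=(w-a_t)(\sigma)+\gamma\cdot\mathrm{level}(\sigma)$.
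- Form the *list* of tests whose score is within $\gamma/4$ of the maximum.
- Draw $\sigma_t$ from the list with probability proportional to $e^{\lambda s_w(\sigma)}$.

The *transcript* is $y=(\sigma_1,\dots,\sigma_T)$, and the output is $a(y)=\frac1T\sum_ta_t$. An input outside $K$ is first replaced by a nearest point of $K$. This defines Sim.

Let $P_w$ be the distribution of the transcript. For $u\in K$ and $w\in\mathbb R^Q$, let $P_{u,w}$ be the distribution obtained by forming the lists from $s_u$ and the weights from $s_w$.

**Claim 4.** *Let $u,w\in K$.*

1. *Every $y$ in the support of $P_w$ satisfies $\|a(y)-w\|\le\alpha/2$.*
2. *If $\|u-w\|\le\gamma/16$, then $\mathrm{SD}(P_{u,w},P_w)\le\delta$.*

*Proof.* The tests of level 0 are the signed queries, so the maximum score is at least $\|w-a_t\|$. Hence $(w-a_t)(\sigma_t)\ge\|w-a_t\|-\gamma(d+1)$. Averaging over $t$ and using (1) proves the first part.

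For the second part, fix a prefix of the transcript and measure all scores by $s_w$. Both lists contain every test within $\gamma/8$ of the maximum, and both lie within $\gamma/2$ of it. By Claim 3 they differ in at most $N$ tests. Each of these has weight at most $e^{-\lambda\gamma/8}$ times that of the best test, which is on both lists. So the two distributions of the next test are within $Ne^{-\lambda\gamma/8}=\delta/T$. Now sum over the $T$ rounds. □

### 2.3 Strategy when only a sample is available

Fix $u\in K$. For a function $F$ of the transcript, write $\|F\|_p=(\mathbb E_{y\sim P_u}|F(y)|^p)^{1/p}$. For $v\in\mathbb C^Q$, define the function $\Lambda(v)$ on the support of $P_u$ by

$$\Lambda(v)(y)=\prod_{t=1}^T\frac{e^{\lambda v(\sigma_t)}}{\mathbb E_t\,e^{\lambda v(\sigma)}},$$

where $\mathbb E_t$ averages over the next test $\sigma$ under $P_u$, given $\sigma_1,\dots,\sigma_{t-1}$. For real $v$ we have $P_{u,u+v}=\Lambda(v)P_u$.

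**Claim 5.** *For each $y$, the map $v\mapsto\Lambda(v)(y)$ is holomorphic on a neighborhood of $\{\|v\|\le r\}$. For $\|v\|\le r$ we have $\mathbb E_{P_u}\Lambda(v)=1$ and $\|\Lambda(v)\|_p\le2$.*

*Proof.* Put $c=\lambda r=1/(2\sqrt{Tp})\le1/4$. Fix a prefix and let $U=\lambda(v(\sigma)-\mathbb E_tv(\sigma))$. The $t$-th factor is $e^U/\mathbb E_te^U$. We have $|U|\le2c$, $\mathbb E_tU=0$ and $\mathbb E_t|U|^2\le c^2$. Since $|e^U-1-U|\le|U|^2$,

$$|\mathbb E_te^U|\ge1-c^2\ge e^{-2c^2}.$$

So no denominator vanishes, which gives holomorphy. Each factor has conditional mean 1, so $\Lambda(v)$ has mean 1.

The real part of $U$ has mean zero and lies in an interval of length $2c$. By Hoeffding's lemma, $\mathbb E_t|e^U|^p\le e^{p^2c^2/2}$. The conditional $p$-th absolute moment of the factor is thus at most $e^{p^2c^2/2+2pc^2}\le e^{p^2c^2}$. Multiplying over the rounds gives $\|\Lambda(v)\|_p\le e^{Tpc^2}=e^{1/4}$. □

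Write the Taylor series as $\Lambda(v)=1+\sum_{j\ge1}\Lambda_j(v,\dots,v)/j!$, with $\Lambda_j$ symmetric and $j$-linear. Suppose $\|v\|\le3\tau=r/R$. Cauchy's formula for $\zeta\mapsto\Lambda(\zeta v)$ on the circle $|\zeta|=R$, together with Minkowski's inequality, gives

$$\|\Lambda_j(v,\dots,v)/j!\|_p\le2R^{-j}.\tag{2}$$

Our estimates of $\Lambda(v)$ need not be positive, so we clip them. Put $\kappa=\varepsilon/10$. For a real function $F$, let $\bar F$ be $F$ clipped to $[1-\kappa,1+\kappa]$. Let $P_u[F]$ be the distribution proportional to $\bar FP_u$.

**Claim 6.** *For every real $F$, the distributions $P_u[F]$ and $P_u$ agree pointwise within a factor $e^{\varepsilon/4}$. If also $\mathbb E_{P_u}F=1$ and $\|F-1\|_p\le\kappa/2$, then $P_u[F]$ is within $\ell_1$ distance $\delta$ of the signed measure $FP_u$.*

*Proof.* The first part holds because $(1+\kappa)/(1-\kappa)\le e^{\varepsilon/4}$. For the second, $|F-\bar F|\le|F-1|^p/\kappa^{p-1}$, so $\mathbb E|F-\bar F|\le\kappa2^{-p}$. Normalizing $\bar FP_u$ moves it by $|\mathbb E\bar F-1|\le\kappa2^{-p}$. The total is at most $\delta$. □

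We now define the estimate. Given real vectors $v_1,\dots,v_p$ of norm at most $3\tau$, draw $\zeta_1,\dots,\zeta_p$ independently and uniformly from the complex unit circle, and set

$$W=1+\mathrm{Re}\sum_{j=1}^p\frac{(j/R)^j}{j!\;\zeta_1\cdots\zeta_j}\left(\Lambda\Big(\frac Rj\sum_{i\le j}\zeta_iv_i\Big)-1\right).\tag{3}$$

Every argument of $\Lambda$ here has norm at most $r$.

**Claim 7.** *Let $v_1,\dots,v_p$ be independent random real vectors, each of norm at most $3\tau$ and each with mean $v$. Then the average of $P_u[W]$ over the $v_i$ and $\zeta_i$ is within statistical distance $\delta$ of $P_{u,u+v}$.*

*Proof.* Fix the $v_i$ and $\zeta_i$. By Claim 5, $\mathbb E_{P_u}W=1$ and

$$\|W-1\|_p\le3\sum_{j\ge1}(e/R)^j\le9/R\le\kappa/2 .$$

By Claim 6, $P_u[W]$ is within $\ell_1$ distance $\delta$ of $WP_u$.

Next fix $y$ and average $W(y)$. Averaging the $j$-th term over the phases extracts the coefficient of $\zeta_1\cdots\zeta_j$ in the power series of $\Lambda(\frac Rj\sum_{i\le j}\zeta_iv_i)$. That coefficient is $(R/j)^j\Lambda_j(v_1,\dots,v_j)$. Averaging over the $v_i$, by independence and multilinearity, gives

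$$\mathbb E_{v_i,\zeta_i}W=1+\sum_{j=1}^p\Lambda_j(v,\dots,v)/j!.$$

By (2), this differs from $\Lambda(v)$ by at most $2\sum_{j>p}R^{-j}\le\delta$ in $\|\cdot\|_p$, and hence in mean absolute value. So the average of $P_u[W]$ is within $\ell_1$ distance $2\delta$ of $\Lambda(v)P_u$. □

Put $\delta'=\delta/(\lambda T(p+1))$, $m=\lceil C(d+\ln(1/\delta'))/\tau^2\rceil$ and $n_0=(p+1)m$. On a database of $n\ge n_0$ records, San does the following.

- Choose $p+1$ disjoint batches of $m$ records uniformly at random. Let $u,u_1,\dots,u_p\in K$ be their vectors of answers.
- Put $v_i=u_i-u$. If every $\|v_i\|\le3\tau$, form $W$ by (3). Otherwise put $W=1$.
- Draw $y\sim P_u[W]$ and release $a(y)$.

**Accuracy.** The transcript lies in the support of $P_u$, so $\|a(y)-u\|\le\alpha/2$ by Claim 4. If $DB\sim D^n$, then by Fact A we have $\|u-Q(D)\|\le\tau\le\alpha/2$ except with probability $\delta'$.

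**Simulation from the utility vector.** Let $DB\sim D^n$ and $w=Q(D)$. The batches are independent. Call a batch *good* if its vector is within $\tau$ of $w$. Conditioning on all batches being good changes the output distribution by at most $(p+1)\delta'\le\delta$.

After this conditioning the batches remain independent, and $u_1,\dots,u_p$ have a common mean $\bar w$. All entries lie in $[0,1]$, so $\|\bar w-w\|\le\delta'$. Fix $u$. Then:

- by Claim 7, the transcript is within $\delta$ of $P_{u,\bar w}$;
- $P_{u,\bar w}$ and $P_{u,w}$ agree pointwise within a factor $e^{2\lambda T\delta'}$, so they are within $2\lambda T\delta'\le\delta$;
- by Claim 4, $P_{u,w}$ is within $\delta$ of $P_w$.

Altogether, $\mathrm{SD}(\mathrm{San}(DB),\mathrm{Sim}(w))\le4\delta$.

**Simulation from unbiased estimates.** Suppose a simulator receives $p+1$ independent vectors, each with mean $w$ and each always within $\tau$ of $w$. It takes $u$ to be a point of $K$ nearest the first vector, so $\|u-w\|\le2\tau$. It uses the others as $u_1,\dots,u_p$ and continues as San does. By Claims 7 and 4 its transcript is within $2\delta$ of $P_w$. Its output is therefore within $6\delta$ of $\mathrm{San}(DB)$.

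**Simulation from any accurate vector.** Now fix an arbitrary database $DB$ and a vector $w'$ with $\|w'-Q(DB)\|\le\tau$. The point $w\in K$ used by $\mathrm{Sim}(w')$ is within $2\tau$ of $Q(DB)$. By Fact A, $u$ is within $\tau$ of $Q(DB)$ except with probability $\delta$. Fix such a $u$, so that $\|w-u\|\le3\tau$.

By (2), $\|\Lambda(w-u)-1\|_p\le2/(R-1)\le\kappa/2$. Claims 4 and 6 then place $P_w$ within statistical distance $2\delta$ of $P_u[\Lambda(w-u)]$. Whatever $W$ is, this last distribution and $P_u[W]$ agree pointwise within a factor $e^{\varepsilon/2}$, again by Claim 6. Averaging over the mechanism's choices, we get for every event $E$

$$\Pr[\mathrm{San}(DB)\in E]\le e^{\varepsilon/2}\big(\Pr[\mathrm{Sim}(w')\in E]+2\delta\big)+\delta,$$

$$\Pr[\mathrm{Sim}(w')\in E]\le e^{\varepsilon/2}\Pr[\mathrm{San}(DB)\in E]+3\delta .$$

So the two are $(\varepsilon/2,5\delta)$-close.

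**Security and differential privacy.** In an external scenario, condition on $(\omega,D,z)$. The database still has distribution $D^n$, so the bound $4\delta$ applies. In a general scenario, condition on $DB$ as well and use the last bound with $w'=Q(D)$. By Fact A, this choice of $w'$ is valid except with probability $\delta$.

If two databases differ in one record, their answers differ by at most $1/n\le\tau$. Both outputs are then $(\varepsilon/2,5\delta)$-close to a single distribution $\mathrm{Sim}(w')$, and hence $(\varepsilon,\nu)$-close to each other.

Finally, with $\ell=\ln(dd^*/(\alpha\nu))$, we have $\lambda=O(d^2\ell/\alpha)$, $p=O(\ell)$ and $\ln(1/\delta')=O(\ell)$. We have proved the following.

**Theorem 8. [Security Modulo Utility.]** *Let $Q$ be a finite class of counting queries with Littlestone dimension at most $d$ and dual dimension at most $d^*$, where $d,d^*\ge1$. Let $\alpha,\varepsilon,\nu\in(0,1/2)$ and $\ell=\ln(dd^*/(\alpha\nu))$. There are*

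$$n_0=O\Big(\frac{d^*d^5\ell^5}{\alpha^4\varepsilon^2}\Big)\qquad\text{and}\qquad\tau=\Omega\Big(\frac{\alpha^2\varepsilon}{\sqrt{d^*}\,d^2\ell^{3/2}}\Big)$$

*such that for every $n\ge n_0$ there is an $(\alpha,\nu)$-accurate mechanism* San *on $n$ records that is $(\varepsilon,\nu)$-secure modulo utility and $(\varepsilon,\nu)$-differentially private. Moreover:*

1. *For every $D$ and $DB\sim D^n$, we have $\mathrm{SD}(\mathrm{San}(DB),\mathrm{Sim}(Q(D)))\le\nu$.*
2. *The same distribution can be sampled within $\nu$ from $O(\log(1/\nu))$ independent unbiased estimates of $Q(D)$, each with error always at most $\tau$.*
3. *For every database $DB$ and every $w'$ with $\|w'-Q(DB)\|\le\tau$, the distributions $\mathrm{San}(DB)$ and $\mathrm{Sim}(w')$ are $(\varepsilon/2,\nu/4)$-close.*

#### 2.3.1 Comments

**Comparison with other mechanisms.** For a rich class, the exact utility vector may determine the population, and then Part 1 says little. Parts 2 and 3 keep their force. Let $\mathcal M$ be any mechanism whose output is within $\tau$ of $Q(DB)$ except with probability $\beta$. By Part 3, in every scenario,

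$$\Pr[\mathcal A(z,\mathrm{San}(DB))\text{ wins}]\le e^\varepsilon\Pr[\mathcal A(z,\mathrm{Sim}(\mathcal M(DB)))\text{ wins}]+\nu+\beta.\tag{4}$$

This holds even if $\mathcal M$ was designed for that scenario. The same bound holds for any vector that is within $\tau/2$ of $Q(D)$ except with probability $\beta$. Indeed $n\ge4m$, so $Q(DB)$ is within $\tau/2$ of $Q(D)$ except with probability $\delta$.

**The factor $e^\varepsilon$.** It cannot be dropped for participants while keeping $\nu$ negligible. Take records that are single bits with mean $\theta\in[1/4,3/4]$, and let $E$ be the event that the reported mean exceeds $1/2$. Suppose Definition 1 held with $\varepsilon=0$. Conditioned on either value of any one record, the probability of $E$ would be within $4\nu$ of the simulator's. The derivative of $\Pr[E]$ in $\theta$ would then be at most $8n\nu$. So $(\alpha,\beta)$-accuracy with $\alpha<1/4$ would force $\nu\ge(1-2\beta)/(4n)$.

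**Complexity.** We make no efficiency claim for the construction of the tests or for Fact B. If logarithmic dependence on $|X|$ and $|Q|$ is acceptable, neither is needed. Use only the tests of level 0, with $N=2|Q|$ and $\gamma=\alpha/4$. Obtain (1) from multiplicative weights with $T=O(\log(2|X|)/\alpha^2)$, and replace Fact A by a union bound.

The proof then gives $n_0=\log(2|X|)\cdot\mathrm{polylog}(|Q|,\log|X|,1/\alpha,1/\nu)/(\alpha^4\varepsilon^2)$, also for queries with values in $[0,1]$. Rejection sampling from $P_u$ produces $P_u[W]$ in an expected constant number of trials. This variant uses an expected $\mathrm{poly}(|X|,|Q|,n)$ operations on real numbers.

## 3 Impossibility when the Littlestone Dimension is Large

We now show that when the dimension is large, every accurate release points to a record of the database. The generator can then use that record as a one-time pad, much as Dwork and Naor use the utility vector. The Ramsey argument follows the method of [2].

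Fix integers $n,L,M\ge1$ and a real $\theta>0$. Let San be an $(\alpha,\beta)$-accurate mechanism on $n$ records, with $\alpha<1/2$.

**Claim 9.** *Suppose the Littlestone dimension of $Q$ is large enough in terms of $n,L,M,\theta$. Then there is a population $D^\circ$, uniform on $ML$ records, and a decoder with the following property. For $DB\sim(D^\circ)^n$, the decoder maps $\mathrm{San}(DB)$ to a record of $DB$ with probability at least $1-\beta-n^2/M-(n+1)\theta$.*

*Proof.* Take the thresholds of Fact C and identify $x_i$ with $i$. Let $Y$ be the least $j$ for which the released answer to $q_j$ exceeds $1/2$, or $\infty$ if there is none. For an $n$-set $S$ of indices and an index $t\notin S$, let $F(S,t)=\Pr[Y\le t]$ when San runs on $S$ in random order.

Color each set $V=\{t_0<\dots<t_n\}$ by the tuple $(\lfloor F(V\setminus\{t_i\},t_i)/\theta\rfloor)_{i=0}^n$. The number of colors depends only on $n$ and $\theta$. By Ramsey's theorem there is a set $H=\{h_0<\dots<h_{2ML}\}$ whose $(n+1)$-subsets all have the same color. So there are numbers $\varphi_0,\dots,\varphi_n$ such that $|F(S,t)-\varphi_i|\le\theta/2$ whenever $S\cup\{t\}\subseteq H$ and exactly $i$ elements of $S$ lie below $t$.

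Let $D^\circ$ be uniform on $h_1,h_3,\dots,h_{2ML-1}$. The *cell* of $h_{2c-1}$ is the interval $(h_{2c-2},h_{2c}]$. The decoder returns the record whose cell contains $Y$, if there is one.

Fix a set $S$ of $n$ distinct records from the support of $D^\circ$. The cell of its $i$-th smallest record contains $Y$ with probability at least $\varphi_i-\varphi_{i-1}-\theta$. The cells are disjoint, so the decoder succeeds with probability at least

$$\varphi_n-\varphi_0-n\theta\ \ge\ \Pr[h_0<Y\le h_{2ML}]-(n+1)\theta .$$

Whenever the release is within $\alpha$ of $Q(D^\circ)$, we have $h_0<Y\le h_{2ML}$. The database has a repeated record with probability at most $n^2/M$. Averaging over the database proves the claim. □

Label the records of $D^\circ$ by pairs $(b,c)\in[M]\times\mathbb Z_L$, called the *block* and the *slot*. Let the secret $s$ be uniform in $\mathbb Z_L$. Given a list of independent draws $(b_i,c_i)$ from $D^\circ$, the generator outputs

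$$z=\big((b_i,\;c_i+s)\big)_i .$$

This is uniformly distributed whatever $s$ is. The adversary decodes a record $(b,c)$ from the release, finds the entry of $z$ with block $b$, and subtracts $c$ from its second component. He obtains $s$ if the decoded record is on the list and the blocks on the list are distinct.

We use two lists. The first is the database itself, drawn from $D^\circ$. The second consists of $B\ge n$ draws from $D^\circ$, and the population $D$ is uniform on this list. In that case the database can be coupled with a sample from $(D^\circ)^n$ that lies on the list, with failure probability at most $n^2/B$.

With either list the adversary fails with probability at most

$$\beta+n^2/M+(n+1)\theta+n^2/B+B^2/M .$$

Given $\eta\in(0,1)$, take $\theta=\eta/(4(n+1))$, $B\ge4n^2/\eta$ and $M\ge4B^2/\eta$. The failure probability is then at most $\beta+\eta$. If the VC dimension is bounded, Fact A also lets us choose $B$ so that $Q(D)$ is as close to $Q(D^\circ)$ as we wish. This gives the next theorem.

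**Theorem 10. [Large Dimension.]** *For all integers $n,L,k\ge1$ and all $\eta,\tau\in(0,1)$ there is a $d_0$ with the following property. Let $Q$ have Littlestone dimension at least $d_0$, and let* San *be $(\alpha,\beta)$-accurate on $n$ records, with $\alpha<1/2$. Then there is a scenario of each kind below, in which a uniform secret $s\in\mathbb Z_L$ is independent of $z$, yet an adversary recovers $s$ from $(z,\mathrm{San}(DB))$ with probability at least $1-\beta-\eta$.*

1. *A scenario whose population is fixed and known to all.*
2. *Provided that $Q$ has VC dimension at most $k$, an external scenario in which a fixed vector, known to all, is within $\tau$ of $Q(D)$ with probability at least $1-\eta$.*

The first scenario violates Definition 1. The second rules out the population form of (4), at any accuracy $\tau$ fixed in advance, even for non-participants.

*Proof of Theorem 1.* Assume (3). By Fact C the dual dimension is bounded too, so Theorem 8 gives (1). Since $n_0$ is polylogarithmic in $1/\nu$, we may choose $\nu\le1/(10n_0)$, which gives (2).

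Assume that (3) fails, and let $n$ be arbitrary. Apply Theorem 10(1) with $L=10$ and $\alpha=\beta=\eta=1/10$. The adversary finds $s$ with probability at least $0.8$, and any simulator finds it with probability at most $0.1$. So (1) fails for $\alpha=\varepsilon=\nu=1/10$.

Similarly, Claim 9 with $L=20n$ gives, for any $(\alpha,1/4)$-accurate mechanism, a decoder that names a record of $DB$ with probability at least $1/2$. Suppose the mechanism were $(\varepsilon,1/(10n))$-differentially private. Replacing the $i$-th record by a fresh draw shows that the decoder names that record with probability at most $e^\varepsilon/L+1/(10n)$. The sum over $i$ is at most $1/5$. So (2) fails. □

## 4 The Case for Asking More than Differential Privacy

By Theorem 1, the two goals are achievable for the same families. They are not achievable at the same cost. Let $X=\{\pm1\}^k$ and let $Q$ consist of the $k$ marginals. Identify the utility vector with the vector $\mu$ of attribute means.

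Suppose that, for every population, San has root-mean-square error at most $\alpha$ with probability at least $1-\beta$. After rescaling, its output $\hat\mu$ then satisfies $|\hat\mu-\mu|_2\le2\alpha\sqrt k$ with that probability, where $|\cdot|_2$ is the Euclidean norm.

We make the parable of the Introduction precise. The attack resembles the tracing attack of [16], but it traces a feature of the population. Fix $\eta\in(0,1)$ and $L\ge2$, and put $t_0=\eta/(4\sqrt{k+n})$. Draw the following independently:

- $\mu\in[-\frac12,\frac12]^k$, whose coordinates are independent with density $f(x)=2\cos^2(\pi x)$;
- uniform *profiles* $e_1,\dots,e_L\in\{\pm1\}^k$;
- a uniform secret $s\in[L]$;
- a uniform $t\in[-t_0,t_0]$.

A member of the population has a hidden community $b\in\{\pm1\}$ with mean $4t$. Given $b$, her attributes are independent with mean vector $\mu+(b/4-t)e_s$. The population mean is exactly $\mu$.

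The side information is $z=(\mu,e_1,\dots,e_L)$. It includes the utility vector and is independent of $s$. The adversary outputs the index $i$ that maximizes $|\langle\hat\mu-\mu,e_i\rangle|$. Put $\Gamma=\eta kt_0$.

**The wrong profiles.** Given $s$, a profile $e_i$ with $i\ne s$ is independent of $(\hat\mu,\mu)$. By Hoeffding's inequality, the probability that the release is accurate and $|\langle\hat\mu-\mu,e_i\rangle|\ge\Gamma$ is at most

$$2\exp\Big(-\frac{\Gamma^2}{8\alpha^2k}\Big)=2\exp\Big(-\frac{\eta^4k}{128\,\alpha^2(k+n)}\Big).$$

**The right profile.** Put $u=\mu-te_s$. Then

$$\langle\hat\mu-\mu,e_s\rangle=\langle\hat\mu-u,e_s\rangle-tk.\tag{5}$$

The database is generated from $u$, $e_s$ and the communities $b_1,\dots,b_n$ of the sampled people, with no further reference to $t$. Consider a modified experiment in which $u$ has density $f^{\otimes k}$ and the $b_i$ are uniform, independently of each other and of $(e_s,t)$. There $t$ is independent of $\langle\hat\mu-u,e_s\rangle$. So the right side of (5) has absolute value at most $\Gamma$ with probability at most $\Gamma/(kt_0)=\eta$.

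To compare the two experiments, fix $(e_s,t)$ and use $\mathsf H^2(P,P')=\int(\sqrt P-\sqrt{P'})^2$. This quantity is subadditive over independent coordinates, and $\mathrm{SD}\le\mathsf H$. Shifting $f$ by $\pm t$ contributes at most $t^2\int((\sqrt f)')^2=\pi^2t^2$. Giving a uniform sign the mean $4t$ contributes at most $16t^2$. The experiments are therefore within statistical distance $t_0\sqrt{\pi^2k+16n}\le\eta$.

In the real experiment, then, $|\langle\hat\mu-\mu,e_s\rangle|>\Gamma$ with probability at least $1-2\eta$. A union bound gives our last theorem.

**Theorem 11. [Marginals.]** *For all $k,n,L$ and $\eta\in(0,1)$ there is an external scenario with a uniform secret $s\in[L]$ that is independent of $(z,Q(D))$, and an efficient adversary, such that the following holds. Let* San *be any mechanism on $n$ records that, for every population, estimates the $k$ marginals with root-mean-square error at most $\alpha$ with probability at least $1-\beta$. Then the adversary recovers $s$ from $(z,\mathrm{San}(DB))$ with probability at least*

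$$1-\beta-2\eta-2L\exp\Big(-\frac{\eta^4k}{128\,\alpha^2(k+n)}\Big).$$

In particular, there is a constant $c>0$ such that if $\alpha\le c$, $\beta\le1/100$ and $n\le ck/\alpha^2$, then a secret bit is recovered with probability $0.9$.

For constant $\beta$ this is tight. Estimate each attribute from its own group of $\lceil1/(4\alpha^2\beta)\rceil$ records. Markov's inequality gives the required accuracy, and the distribution of the output depends on the marginals alone. Marginals have $d\le\log_2k$ and $d^*=k$, so the linear dependence on $d^*$ in Theorem 8 is also optimal up to logarithmic factors.

Adding Gaussian noise gives $(\varepsilon,\delta)$-differential privacy at the same accuracy with $O(\sqrt{k\log(1/\delta)}/(\alpha\varepsilon)+1/\alpha^2)$ records. So there is a wide range of database sizes, from about $\sqrt k$ to about $k$, in which participants can be protected but every accurate release teaches something that the exact statistics do not. In this range, harm to outsiders cannot always be attributed to the facts that the database was built to report. Somewhat above it, Theorem 8 provides both protections at once.

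## 5 Discussion

Dwork and Naor ended by asking how sanitization relates to code obfuscation. The two subjects began with similar impossibility results [15, 4]. One response in obfuscation was to ask for the *best possible* obfuscator [20], whose output reveals no more than any equivalent program of similar size. Inequality (4) is the corresponding guarantee for databases: the release reveals no more than any sufficiently accurate answer to the same queries, up to $e^\varepsilon$ and $\nu$. Theorem 8 achieves it without computational assumptions whenever the Littlestone dimension is bounded. The price is the gap between the accuracy $\alpha$ that is delivered and the accuracy $\tau$ that is demanded of the competitor.

Several questions remain. We do not know the best dependence of $n_0$ and $\tau$ on $\alpha$ and $d$. Our bounds that are free of $|X|$ and $|Q|$ use Boolean queries, and we do not know whether Theorem 1 has an analogue for real-valued ones. Finally, Claim 7 relies on unbiased estimates. It would be interesting to know which nonlinear statistics, such as medians and regression coefficients, can be released with negligible disclosure beyond their true values.
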